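\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\textbf{ARCS OF STATIONARY POINTS IN PLANAR DIRECTIONAL\\
LOCATION PROBLEMS: THREE TARGETS VERSUS FOUR}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} Nam and Z\u{a}linescu gave necessary optimality
conditions for the directional Fermat--Torricelli problem and showed that they
are sufficient for convex data. We ask what remains of sufficiency for the
unconstrained planar problem whose targets are epigraphs of $C^1$ functions in
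the directions of travel. With at most three targets, the objective is constant
on every compact connected set of points that lie outside the targets and
satisfy the conditions. With four targets this is false: a unique optimal
solution can be the endpoint of an arc of such points. Without prescribing an
optimal endpoint, we obtain counterexamples of class $C^{1,\alpha}$ for an
absolute $\alpha>0$. The four directions used are those of the coordinate axes
and their diagonals.}

\medskip\noindent{\bf Key words.} Directional minimal time functions, facility
location, optimality conditions, ridge functions, Whitney arcs.

\section{Introduction and Preliminaries}

Let $\Omega\subseteq\R^2$ be a nonempty closed set and let $v\ne0$. A point
that starts at $u$ and moves with velocity $v$ first meets $\Omega$ at time
\[
T_v(u;\Omega):=\inf\{t\ge0\mid u+tv\in\Omega\}.
\]
Nam and Z\u{a}linescu \cite{nz} studied this function in normed spaces and
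introduced a location problem whose unconstrained planar form is
\begin{equation}\label{P}
\mbox{minimize }S(u):=\sum_{i=1}^nT_{v_i}(u;\Omega_i),\qquad u\in\R^2.
\end{equation}
We call $u$ \emph{stationary} if it lies outside all targets, $S(u)<\infty$,
and there are vectors $u_i^*$ such that
\begin{equation}\label{stat}
u_i^*\in N\big(u+T_{v_i}(u;\Omega_i)v_i;\Omega_i\big),\qquad
\la u_i^*,v_i\ra=-1,\qquad \sum_{i=1}^nu_i^*=0.
\end{equation}
Here $N$ is the limiting normal cone. By \cite[Theorem 5.3]{nz}, an optimal
solution outside the targets is stationary if the summands of $S$ are Lipschitz
around it. In the convex setting of \cite[Theorem 5.4]{nz}, stationary points
are optimal. For later work on convex problems with minimal time functions,
see \cite{sub,hc}.

Without convexity there may be local maxima and saddle points. One can still
hope for a weak form of sufficiency: a point joined to an optimal solution
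through stationary points should be optimal. For $C^2$ objectives this follows
from Morse's theorem that the critical values form a null set \cite{morse}.
On the other hand, Whitney \cite{whitney} found a $C^1$ function on the plane
that is not constant on an arc of critical points. His example was developed
further in \cite{korner,norton,ckz}; in particular, K\"orner \cite{korner}
obtained a dense arcwise connected set of critical points. For the ordinary
distance to a single compact planar set, the critical values are always null;
see \cite{rz} for sharp results.

None of this decides the question for (\ref{P}) with $C^1$ targets. Outside
the targets, $S$ is a sum of \emph{ridge functions}, that is, functions of one
linear form \cite{pinkus}. The critical values of such a sum can fill an
interval even when there are two terms \cite{grinberg}, so Morse's argument is
unavailable. Constructions of Whitney's type are also unavailable, since they
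prescribe a function independently on small pieces of the plane, whereas any
change in a target is felt along a whole strip.

We show that the answer depends on the number of directions. A sum of three
$C^1$ ridge functions on the plane is constant on each compact connected set
of critical points. A sum
\begin{equation}\label{four}
f_1(x)+f_2(y)+f_3(x-y)+f_4(x+y)
\end{equation}
need not be, even when the $f_i$ have H\"older continuous derivatives. For the
$C^1$ graph targets defined below, it follows that the weak form of sufficiency
holds for $n\le3$, and a further argument shows that it fails for $n=4$.
We know of no earlier result of either kind.

The counterexample is built by adding faster and faster oscillations, a method
that goes back to Nash \cite{nash}. Its particular feature is that the phase
of the oscillation added to $f_i'$ depends on the value of $f_i'$. The relative
phases of the four oscillations then record the gradient of (\ref{four}), and
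this substitutes for localization in the plane.

Section 2 reduces the problem to ridge functions and treats three directions.
Section 3 constructs one step of the iteration. Section 4 applies it to problem
(\ref{P}) and discusses the hypotheses.

The following conventions are used throughout. For each $v_i$ we fix a nonzero
linear form $\ell_i$ with $\ell_i(v_i)=0$. A \emph{graph target} with
\emph{profile} $F_i:\R\to\R$ is the set
\[
\Omega_i=\{u\mid\varphi_i(u)\le0\},\qquad
\varphi_i(u):=F_i(\ell_i(u))-\frac{\la u,v_i\ra}{\la v_i,v_i\ra}.
\]
Thus $\Omega_i$ is the epigraph of $F_i$ in the direction $v_i$. It is of class
$C^1$ if $F_i$ is, and of class $C^{1,\alpha}$ if $F_i'$ is locally
$\alpha$-H\"older. A \emph{path} is a continuous map from $[0,1]$ to $\R^2$.
The image of a path with distinct endpoints contains an arc joining them.
Distances in $\R^2$ are measured in the maximum norm.

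\section{General Properties of Stationary Points}

We first express (\ref{stat}) in terms of the function $R:=\sum_i\varphi_i$.

\begin{Proposition}\label{ridge}
Let $\Omega_1,\dots,\Omega_n$ be $C^1$ graph targets. Then $S\ge R$, with
equality outside the targets. A point $u$ outside the targets is stationary if
and only if $\nabla R(u)=0$. If the directions are not all parallel, there are
constants $c_i$, independent of the profiles, such that
\[
R=\sum_{i=1}^nf_i\circ\ell_i,\qquad f_i(t):=F_i(t)-c_it.
\]
\end{Proposition}
Proof: Since $\varphi_i(u+tv_i)=\varphi_i(u)-t$, we have
$T_{v_i}(\cdot;\Omega_i)=\max\{\varphi_i,0\}$. Moreover, $\nabla\varphi_i$ is
constant along $v_i$ and $\la\nabla\varphi_i,v_i\ra=-1$. The normal cone at a
boundary point of $\Omega_i$ is the ray generated by $\nabla\varphi_i$. Hence
the first two conditions in (\ref{stat}) say exactly that
$u_i^*=\nabla\varphi_i(u)$. For the last assertion, write the linear form
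$\sum_i\la\cdot,v_i\ra/\la v_i,v_i\ra$ as $\sum_ic_i\ell_i$. \qed

In particular, the summands of $S$ are locally Lipschitz, as required in
\cite[Theorem 5.3]{nz}.

\begin{Theorem}\label{three}
Suppose that the targets are $C^1$ graph targets and that the vectors $v_i$
lie on at most three lines through the origin. Then $S$ is constant on every
compact connected set $K$ of stationary points. In particular, if one point of
$K$ is optimal, then all of them are.
\end{Theorem}
Proof: After collecting parallel terms, adding zero terms, rescaling the forms
and absorbing the linear part, we can write $R=\sum_{i=1}^3f_i\circ\ell_i$,
where the $\ell_i$ are pairwise independent and
\begin{equation}\label{sumzero}
\ell_1+\ell_2+\ell_3=0.
\end{equation}
Put $g_i:=f_i'$. For $u\in K$, the three numbers $g_i(\ell_i(u))$ have a common
value $\pi(u)$. By (\ref{sumzero}), adding the same linear function to all
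three $f_i$ does not change $R$. Also, only the values of $g_i$ on the compact
interval $\ell_i(K)$ matter. We may therefore assume that each $g_i$ is
continuous, nonnegative and compactly supported.

Fix $0<p<p'$. Let $\mathcal J_i$ be the family of those components of
$\{g_i>p\}$ on which $g_i$ somewhere exceeds $p'$. This family is finite by
uniform continuity. Let $U_i$ be its union, and choose $m_J\in J$ with
$g_i(m_J)>p'$ for each $J\in\mathcal J_i$. Writing $|\cdot|$ for length, set
\[
\lambda_i(t):=|U_i\cap(-\infty,t)|,\qquad
\widehat\lambda_i(t):=\sum_{J\in\mathcal J_i,\ m_J<t}|J|.
\]
These functions agree outside $U_i$. Consider the relatively open set
\[
O:=\{u\in K\mid\ell_i(u)\in U_i\mbox{ for }i=1,2,3\},
\]
and define
\[
\Phi:=\sum_i\lambda_i\circ\ell_i\ \mbox{ on }\overline O,\qquad
\Phi:=\sum_i\widehat\lambda_i\circ\ell_i\ \mbox{ on }K\setminus O.
\]
If $u\in\overline O\setminus O$, then some $\ell_i(u)$ is an endpoint of an
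interval of $\mathcal J_i$, so $\pi(u)=p$. Consequently $\ell_j(u)\notin U_j$
for all $j$, and the two definitions agree at $u$.

The first expression is continuous. By (\ref{sumzero}) it is constant on each
set $\bigcap_i\ell_i^{-1}(J_i)$ with $J_i\in\mathcal J_i$, so it takes finitely
many values on $\overline O$. The second expression also takes finitely many
values. It is continuous on $K\setminus O$, because $\ell_i(u)=m_J$ with
$J\in\mathcal J_i$ would imply $\pi(u)>p'$ and hence $u\in O$. Thus $\Phi$ is a
continuous function with finite range on the connected set $K$, and it is
constant.

Let $u_0,u_1\in K$. If $p'$ is close enough to $p$, then at each of these points
either $\pi\le p$ or $\pi>p'$. In both cases $\Phi$ equals the first expression
there. Letting $p'\downarrow p$ in the equality $\Phi(u_0)=\Phi(u_1)$ gives
\[
\sum_{i=1}^3\int_{\ell_i(u_0)}^{\ell_i(u_1)}{\bf 1}_{\{g_i>p\}}(t)\,dt=0.
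\]
Integration over $p\in(0,\infty)$ yields $R(u_1)-R(u_0)=0$. \qed

\section{Perturbations with Four Directions}

From now on we take
\begin{equation}\label{dirs}
v_1=(0,1),\quad v_2=(1,0),\quad v_3=(1,1),\quad v_4=(1,-1),
\end{equation}
with $\ell_1=x$, $\ell_2=y$, $\ell_3=x-y$ and $\ell_4=x+y$. Then $R$ has the
form (\ref{four}). Put
\begin{equation}\label{gdef}
g=(g_1,g_2,g_3,g_4):=\big(\tfrac12f_1',\ \tfrac12f_2',\ -f_3',\ -f_4'\big)
\end{equation}
and define the \emph{residuals}
\[
E_-:=g_1(x)-g_2(y)-g_3(x-y),\qquad E_+:=g_1(x)+g_2(y)-g_4(x+y).
\]
We have $\nabla R=(E_++E_-,\,E_+-E_-)$. Our aim is to reduce a bound for the
residuals along a path by a fixed factor, while hardly changing the path or
the values of $R$.

\subsection{A periodic weighting of the square lattice}

Let $W:=\{0,1,3\}+6\Z$. This set satisfies $W-W=\Z$ but $W+W\ne\Z$. Sets with
this property are familiar in additive number theory; see \cite{haight}.
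Define a sequence $(b_l)_{l\in\Z}$ by
\[
b_{2m}:=1,\qquad
b_{2m+1}:=\begin{cases}1,&m\in W,\\-3,&m\notin W.\end{cases}
\]
Define $(a_k)_{k\in\Z}$, with period $24$, by letting the pairs
$(a_{2\nu},a_{2\nu+1})$ for $\nu=0,\dots,11$ be
\begin{equation}\label{word}
A,\ U,\ A,\ U,\ U,\ A,\ B,\ V,\ V,\ B,\ V,\ B,
\end{equation}
where $A=(0,0)$, $B=(-2,2)$, $U=(4,4)$ and $V=(-4,-4)$. Both sequences have sum
zero over a period.

An edge of the square lattice $\Z^2$ has \emph{label} $(k,l)$ if $x-y$ takes
the values $k,k+1$ at its endpoints and $x+y$ takes the values $l,l+1$. Its
\emph{weight} is $b_l+a_k$ if it is horizontal and $b_l-a_k$ if it is vertical.
Every weight is an odd integer. We call an edge positive or negative according
to the sign of its weight. The weights are invariant under the lattice
$\Lambda$ generated by $(12,-12)$ and $(6,6)$.

\begin{Lemma}\label{network}
Any two points of $\Lambda$ are joined by a chain of positive edges and also by
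a chain of negative edges.
\end{Lemma}
Proof: Put $P(\nu,m):=(m+\nu,m-\nu)$, so that $\Lambda$ consists of the points
$P(12\nu,6m)$. The table lists the four neighbors of $P(\nu,m)+(1,0)$ and the
weights of the edges leading to them. It also gives their signs for each type
of the pair $(a_{2\nu},a_{2\nu+1})$. The symbol $*$ means $+$ if $m\in W$ and
$-$ otherwise.
\[
\begin{array}{c|cccc}
&P(\nu,m)&P(\nu+1,m)&P(\nu,m+1)&P(\nu+1,m+1)\\
&1+a_{2\nu}&1-a_{2\nu+1}&b_{2m+1}-a_{2\nu}&b_{2m+1}+a_{2\nu+1}\\ \hline
U&+&-&-&+\\
V&-&+&+&-\\
A&+&+&*&*\\
B&-&-&*&*
\end{array}
\]
We refer to these edges, for fixed $\nu$ and all $m$, as block $\nu$. Let
$d_\nu$ be the number of $U$'s minus the number of $V$'s among the first $\nu$
letters of (\ref{word}). Then $d_0=d_{12}=0$. On the three blocks of type $A$,
and again on the three blocks of type $B$, the values of $d_\nu$ form the set
$\{0,1,3\}$.

\emph{Positive edges.} For $j\in\Z$, call the sequence $P(\nu,j+d_\nu)$,
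$0\le\nu\le12$, track $j$. Its consecutive points are joined by positive edges
in blocks of types $U$, $V$ and $A$, and hence in all of the first six blocks.
In a block of type $A$, tracks $j$ and $j+1$ are joined if $j+d_\nu\in W$.
Since $W-\{0,1,3\}=\Z$, all points $P(0,j)$ lie in one positive component.
Track $j$ crosses a block of type $B$ if $j+d_\nu-1\in W$. For $j=1$ this holds
in all three such blocks. Thus $P(0,1)$ is joined to $P(12,1)$, and periodicity
gives the assertion.

\emph{Negative edges.} Now let track $j$ be the sequence $P(\nu,j-d_\nu)$. It
crosses blocks of types $U$, $V$ and $B$ by negative edges, and hence it crosses
the last six blocks. In a block of type $B$, tracks $j$ and $j+1$ are joined if
$j-d_\nu\notin W$. Since $\{2,4,5\}+\{0,1,3\}$ contains every residue modulo
$6$, all points $P(12,j)$ lie in one negative component. Track $j$ crosses a
block of type $A$ if $j-d_\nu-1\notin W$. For $j=0$ this holds in all three such
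blocks, because $-1,-2,-4\notin W$. Thus $P(0,0)$ is joined to $P(12,0)$, and
periodicity applies again. \qed

\subsection{Staircase functions}

Let $\mu:=1/100$ and $\chi(t):=\min\{1,\max\{0,2t+\frac12\}\}$. The function
$\chi$ is nondecreasing and $\chi(-t)=1-\chi(t)$. For $k\in\Z$ and
$0\le t\le1$, define
\begin{equation}\label{stairs}
\begin{aligned}
\sigma_1(k+t)=\sigma_2(k+t)&:=k+\chi(t-\tfrac12),\\
\sigma_3(k+t)&:=k+\chi(t-\tfrac12-\mu a_k),\\
\sigma_4(k+t)&:=k+\chi(t-\tfrac12-\mu b_k).
\end{aligned}
\end{equation}
Each $\sigma_i$ is $2$-Lipschitz and equals $k$ on $[k-\frac15,k+\frac15]$.
In particular, (\ref{stairs}) remains valid for $-\frac15\le t\le\frac65$.

The functions $\omega_i(t):=\sigma_i(t)-t$ are $1$-Lipschitz, have period $24$,
and satisfy $|\omega_i|\le\frac13$. Their integrals over $[k,k+1]$ are $0$,
$0$, $-\mu a_k$ and $-\mu b_k$, respectively. Hence they have mean zero and
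bounded primitives $G_i$. For $p,q\in\R$, put
\begin{align*}
D_-(\xi,\eta;p)&:=\sigma_1(\xi)-\sigma_2(\eta)-\sigma_3(\xi-\eta-p),\\
D_+(\xi,\eta;q)&:=\sigma_1(\xi)+\sigma_2(\eta)-\sigma_4(\xi+\eta-q).
\end{align*}

\begin{Lemma}\label{edge}
Let $|p|,|q|\le\mu/2$. The endpoints of an edge of sign $\eps\in\{-1,1\}$ are
joined by a path, lying within distance $1$ of the edge, on which
\[
D_-(\cdot\,;p)=0,\qquad 0\le\eps D_+(\cdot\,;q)\le1.
\]
\end{Lemma}
Proof: Both functions vanish within distance $1/20$ of $\Z^2$. Let $(k,l)$ be
the label of the edge and put $d:=p+\mu a_k$, so that $|d|<1/20$. It is enough
to verify the conclusion on a translate of the edge by a vector of length
$|d|$, and then to add two short segments.

For the edge from $(i,j)$ to $(i+1,j)$, use $(\xi,\eta)=(i+t,j-d)$ with
$0\le t\le1$. Here $k=i-j$ and $\xi-\eta-p=k+t+\mu a_k$. Therefore
\[
\sigma_3(\xi-\eta-p)=k+\chi(t-\tfrac12)=\sigma_1(\xi)-\sigma_2(\eta).
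\]
For the edge from $(i,j)$ to $(i,j+1)$, use $(\xi,\eta)=(i+d,j+t)$. Here
$k=i-j-1$ and $\xi-\eta-p=k+1-t+\mu a_k$. Therefore
\[
\sigma_3(\xi-\eta-p)=k+1-\chi(t-\tfrac12)=\sigma_1(\xi)-\sigma_2(\eta).
\]
So $D_-=0$ in both cases. Since $l=i+j$, we also have
$D_+=\chi(t-\frac12)-\chi(t-\frac12-\tau)$, where
\[
\tau=\mu(b_l+a_k)+p+q\qquad\mbox{or}\qquad\tau=\mu(b_l-a_k)-p+q,
\]
respectively. The weight has modulus at least $1$ and $|q\pm p|\le\mu$.
Hence $\eps\tau\ge0$, and the assertion follows from the monotonicity of
$\chi$. \qed

\subsection{Reduction of the residuals}

Put $\lambda:=\mu/4=1/400$ and $\beta:=1-\lambda/2=799/800$.

\begin{Proposition}\label{step}
There is an absolute constant $M\ge3$ with the following property. Let
$L,h>0$, let $g_1,\dots,g_4$ be $L$-Lipschitz on $\R$, and let $\gamma$ be a
path on which $|E_\pm|\le h$. For every $N\ge ML/h$ there are functions
$\tilde g_1,\dots,\tilde g_4$ and a path $\tilde\gamma$ such that:\\[1ex]
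{\rm(1)} $|\tilde g_i-g_i|\le h/6$, and $\tilde g_i$ is $hN$-Lipschitz.\\
{\rm(2)} $\big|\int_0^t(\tilde g_i-g_i)\big|\le(Mh+L|t|)/N$ for all
$t\in\R$.\\
{\rm(3)} $\|\tilde\gamma(t)-\gamma(t)\|\le M/N$ for all $t\in[0,1]$.\\
{\rm(4)} The residuals of $\tilde g$ satisfy $|\tilde E_\pm|\le\beta h$ on
$\tilde\gamma$.
\end{Proposition}
Proof: Let $\kappa:=\mu/(2h)$, so that $\kappa h/2=\lambda$. Define
\[
\theta_i(t):=Nt+\kappa g_i(t),\qquad
\tilde g_i:=g_i+\frac h2\,\omega_i\circ\theta_i.
\]
The Lipschitz constant of $\tilde g_i$ is at most $(1+\lambda)L+hN/2\le hN$,
and (1) follows. Almost everywhere,
\[
N\,\omega_i\circ\theta_i=(G_i\circ\theta_i)'-\kappa g_i'\,\omega_i\circ\theta_i.
\]
Integration gives (2), provided that $M\ge\max_i\sup|G_i|$.

Since $\kappa L\le N/2$, the map $\Theta(x,y):=(\theta_1(x),\theta_2(y))$ is a
homeomorphism of $\R^2$ with $(2/N)$-Lipschitz inverse. If $u=(x,y)$ and
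$\Theta(u)=(\xi,\eta)$, then
\[
\theta_3(x-y)=\xi-\eta-\kappa E_-(u),\qquad
\theta_4(x+y)=\xi+\eta-\kappa E_+(u).
\]
Substituting $\omega_i(t)=\sigma_i(t)-t$, we obtain the identity
\begin{equation}\label{key}
\tilde E_\pm(u)=(1-\lambda)E_\pm(u)
+\frac h2\,D_\pm\big(\Theta(u);\kappa E_\pm(u)\big).
\end{equation}

Choose a partition $0=t_0<\dots<t_r=1$ such that each set
$\Theta(\gamma([t_m,t_{m+1}]))$ has diameter at most $1$. Let $Q_m$ be a point
of $\Lambda$ nearest to $\Theta(\gamma(t_m))$. Fix $m<r$, put
$e_\pm:=E_\pm(\gamma(t_m))$, and choose a sign $\eps$ with $\eps e_+\le0$.
Note that $|\kappa e_\pm|\le\mu/2$. By Lemmas \ref{network} and \ref{edge},
there is a continuous map $\Gamma$ on $[t_m,t_{m+1}]$, running from $Q_m$ to
$Q_{m+1}$, such that
\[
D_-(\Gamma(t);\kappa e_-)=0,\qquad 0\le\eps D_+(\Gamma(t);\kappa e_+)\le1.
\]
The differences $Q_{m+1}-Q_m$ belong to a fixed finite set. By periodicity of
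the weights, we can therefore keep $\Gamma(t)$ within an absolute distance $C$
of $\Theta(\gamma(t_m))$. Since $e_+D_+\le0$ along $\Gamma$ and
$\frac12\le1-\lambda$, we have
\begin{equation}\label{frozen}
\Big|(1-\lambda)e_\pm+\frac h2\,D_\pm(\Gamma(t);\kappa e_\pm)\Big|
\le(1-\lambda)h.
\end{equation}

Concatenate these pieces and set $\tilde\gamma:=\Theta^{-1}\circ\Gamma$. Then
$\|\tilde\gamma(t)-\gamma(t)\|\le2(C+1)/N$. For $t\in[t_m,t_{m+1}]$ we also
have $\|\tilde\gamma(t)-\gamma(t_m)\|\le2C/N$. The residuals are
$4L$-Lipschitz, so
\[
|E_\pm(\tilde\gamma(t))-e_\pm|\le8CL/N\le8Ch/M.
\]
As a function of $e_\pm$, the expression inside the modulus in (\ref{frozen})
has Lipschitz constant at most $1+\lambda\le2$. Thus (\ref{key}) gives
\[
|\tilde E_\pm(\tilde\gamma(t))|\le(1-\lambda)h+16Ch/M.
\]
A sufficiently large absolute $M$ yields (3) and (4). \qed

\section{Applications to Location Problems}

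We now iterate Proposition \ref{step}. The first result shows that, up to an
arbitrarily small error in position and in cost, any path outside the targets
can be made stationary.

\begin{Theorem}\label{approx}
There is an absolute constant $\alpha\in(0,1)$ with the following property.
Consider four graph targets for the directions {\rm(\ref{dirs})} whose profiles
$F_i$ have Lipschitz derivatives. Let $\gamma$ be a path outside the targets,
let $I$ be a bounded interval, and let $\delta>0$. Then there are
$C^{1,\alpha}$ graph targets, with profiles $\widehat F_i$ and objective
$\widehat S$, and a path $\widehat\gamma$ of stationary points of the new
problem, such that $|\widehat F_i-F_i|<\delta$ on $I$ and
\[
\|\widehat\gamma(t)-\gamma(t)\|<\delta,\qquad
|\widehat S(\widehat\gamma(t))-S(\gamma(t))|<\delta\qquad(0\le t\le1).
\]
In particular, there are four $C^{1,\alpha}$ graph targets for which the
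objective is not constant on an arc of stationary points.
\end{Theorem}
Proof: Define $g^0$ by (\ref{gdef}) and let $\gamma_0:=\gamma$. Choose a
Lipschitz constant $L_0>0$ for the functions $g_i^0$ and a bound $h_0>0$ for
the residuals on $\gamma_0$. Given numbers $M_k\ge M$, set
\[
h_k:=\beta^kh_0,\qquad N_k:=M_kL_k/h_k,\qquad L_{k+1}:=M_kL_k.
\]
Proposition \ref{step} produces, successively, $L_k$-Lipschitz functions
$g_i^k$ and paths $\gamma_k$ on which their residuals are at most $h_k$ in
modulus. They satisfy $|g_i^{k+1}-g_i^k|\le h_k/6$ and
\begin{equation}\label{errors}
\|\gamma_{k+1}-\gamma_k\|\le\frac M{L_0}\,\frac{h_k}{M_k},\qquad
\Big|\int_0^t(g_i^{k+1}-g_i^k)\Big|
\le\Big(\frac{Mh_0}{L_0}+|t|\Big)\frac{h_k}{M_k}.
\end{equation}
Hence $g^k$ and $\gamma_k$ converge uniformly to continuous limits
$\widehat g$ and $\widehat\gamma$. The residuals of $\widehat g$ vanish on
$\widehat\gamma$. Recover $\widehat f_i$ from $\widehat g$ by (\ref{gdef}),
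with $\widehat f_i(0)=f_i(0)$, and put
$\widehat F_i(t):=\widehat f_i(t)+c_it$.

The sum $\sum_kh_k/M_k$ can be made as small as we please by choosing finitely
many $M_k$ large and taking $M_k=M$ for all other $k$. By (\ref{errors}), the
path $\widehat\gamma$ is then arbitrarily close to $\gamma$, and
$\widehat F_i$ is arbitrarily close to $F_i$ on any prescribed bounded
interval. This gives the stated estimates and keeps $\widehat\gamma$ outside
the new targets. Its points are stationary by Proposition \ref{ridge}.

With this choice $L_k=O(M^k)$. Thus, for some $C'$ and all $k,t,t'$,
\[
|\widehat g_i(t)-\widehat g_i(t')|\le C'\big(M^k|t-t'|+\beta^k\big).
\]
For $0<|t-t'|\le1$, choose $k$ with
$(\beta/M)^{k+1}<|t-t'|\le(\beta/M)^k$. It follows that $\widehat g_i$ is
locally $\alpha$-H\"older, where $\alpha$ is defined by
$(\beta/M)^\alpha=\beta$.

For the last assertion, start with large constant profiles and a segment
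outside the targets on which $S$ is not constant. Then take
$2\delta<|S(\gamma(1))-S(\gamma(0))|$. \qed

To attach the arc to an optimal solution, we cut off each oscillation near
that solution. We start from the profiles
\[
F_i^0(t):=t^2+c_it+1.
\]
The corresponding targets are strictly convex regions bounded by parabolas,
and the origin is the only stationary point.

\begin{Theorem}\label{main}
For every $\delta>0$ there are four $C^1$ graph targets for the directions
{\rm(\ref{dirs})} such that:\\[1ex]
{\rm(1)} Their profiles satisfy $F_i(0)=1$ and $\sup_\R|F_i'-(F_i^0)'|<\delta$.\\
{\rm(2)} The origin is the unique optimal solution of {\rm(\ref{P})}.\\
{\rm(3)} The origin is an endpoint of an arc of stationary points.
\end{Theorem}
Proof: Consider the open convex cone $Z:=\{(x,y)\mid0<3y/2<x<3y\}$. On $Z$ we
have $y/2<\ell_i<4y$ for every $i$. The profiles $F_i^0$ give
$g^0(t)=(t,t,-2t,-2t)$. For a small $\tau>0$, let $\gamma_0(t):=\tau t(2,1)$ and
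$h_k:=9\tau\beta^k$. We construct Lipschitz functions $g_i^k$, with residuals
$E_\pm^k$, and paths $\gamma_k$ such that
\begin{equation}\label{ind}
g_i^k(0)=0,\quad\gamma_k(0)=0,\quad\gamma_k((0,1])\subseteq Z,\quad
|E_\pm^k|\le h_k\mbox{ on }\gamma_k,
\end{equation}
and
\begin{equation}\label{inc}
\begin{gathered}
|g_i^{k+1}-g_i^k|\le h_k/6,\qquad\|\gamma_{k+1}-\gamma_k\|\le2^{-k-1}\tau,\\
\Big|\int_0^t(g_i^{k+1}-g_i^k)\Big|\le2^{-k-3}t^2\qquad(t\in\R).
\end{gathered}
\end{equation}

Condition (\ref{ind}) holds for $k=0$. Suppose that it holds for $k$. Since
$E_\pm^k(0)=0$, there is $\rho>0$ such that $|E_\pm^k|\le h_k/4$ on
$Z_\rho:=Z\cap\{y<2\rho\}$. Choose $t_0\in(0,\frac12)$ with
$\gamma_k((0,2t_0])\subseteq Z_\rho$. Let $\zeta:\R\to[0,1]$ be smooth, equal
to $0$ for $|t|\le\rho/2$ and to $1$ for $|t|\ge\rho$. Let
$\psi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,t_0]$ and to $1$ on
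$[2t_0,1]$. Apply Proposition \ref{step} to $g^k$, $\gamma_k$ and $h_k$, with
$N$ large, and set
\[
g_i^{k+1}:=g_i^k+\zeta\,(\tilde g_i-g_i^k),\qquad
\gamma_{k+1}:=\gamma_k+\psi\,(\tilde\gamma-\gamma_k).
\]

The first two estimates in (\ref{inc}) hold for large $N$. The integral in
(\ref{inc}) vanishes for $|t|\le\rho/2$. By Proposition \ref{step}(2) and
integration by parts, it is $O((1+|t|)/N)$ for all $t$. So the third estimate
also holds for large $N$.

The sets $Z$ and $Z_\rho$ are open and $\gamma_{k+1}=\gamma_k$ on $[0,t_0]$.
By compactness, for large $N$ we have
\[
\gamma_{k+1}((0,1])\subseteq Z,\qquad\gamma_{k+1}((0,2t_0])\subseteq Z_\rho.
\]
Throughout $Z_\rho$,
\[
|E_\pm^{k+1}|\le h_k/4+3h_k/6\le\beta h_k.
\]
If $u=\gamma_{k+1}(t)\in Z\setminus Z_\rho$, then $u=\tilde\gamma(t)$ and
$\ell_i(u)>\rho$ for all $i$. Hence
$|E_\pm^{k+1}(u)|=|\tilde E_\pm(u)|\le\beta h_k$. This completes the induction.

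Let $g$ and $\gamma$ be the uniform limits. Define $f_i$ by (\ref{gdef}), with
$f_i(0)=1$, and put $F_i(t):=f_i(t)+c_it$. By (\ref{inc}),
\[
|F_i'-(F_i^0)'|\le\frac13\sum_kh_k=2400\,\tau,\qquad
|f_i(t)-1-t^2|\le\frac{t^2}2.
\]
The first inequality proves (1) when $\tau$ is small. The second gives
\[
S(u)\ge R(u)\ge4+\frac12\sum_i\ell_i(u)^2.
\]
Since $S(0)=4$, this proves (2). Finally, $\gamma(0)=0$,
$\|\gamma(1)\|\ge\tau$ and $\|\gamma\|\le3\tau$. As $F_i(t)\ge1+c_it$, all
$\varphi_i$ are positive on $\gamma$ when $\tau$ is small. The residuals vanish
on $\gamma$, so (3) follows from Proposition \ref{ridge}. \qed

The same threshold applies to numerical methods that are known only to produce
vanishing steps and vanishing gradients.

\begin{Corollary}
For $C^1$ graph targets, let $(u_k)$ lie in a compact set disjoint from the
targets, with $u_{k+1}-u_k\to0$ and $\nabla S(u_k)\to0$. If $n\le3$, then
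$S(u_k)$ converges. For $n=4$ it may diverge, even if the unique optimal
solution is a cluster point of $(u_k)$.
\end{Corollary}
Proof: The cluster points of a bounded sequence with vanishing steps form a
compact connected set. Here they are stationary, so Theorem \ref{three} applies
when $n\le3$. For $n=4$, move back and forth along the arc of Theorem
\ref{main} with steps tending to zero. \qed

\begin{Remark}{\rm
(1) The targets in Theorem \ref{main} cannot all be of class $C^2$. In that
case the critical values of $R$ would form a null set \cite{morse}, whereas
their set contains an interval.\\[1ex]
(2) Theorem \ref{three} fails for two Lipschitz graph targets, because of the
well-known functions with maximal subdifferential; see \cite{bw}. Let $f$ be
Lipschitz with $f'=\pm1$ almost everywhere, each value being taken on a set of
positive measure in every interval. Its local minimizers are dense, so $0$ is a
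limiting subgradient everywhere. For the first two directions in (\ref{dirs})
and the profiles $t+f(t)+c$, with $c$ large, every point outside the targets is
stationary, while $S=f(x)+f(y)+2c$ there.\\[1ex]
(3) Theorem \ref{three} also fails for two $C^1$ targets in $\R^3$. Let $w$ be
Whitney's function, and take the targets $\{z\ge w(x,y)+x+c\}$ and
$\{x\ge z+c\}$, with directions $(0,0,1)$ and $(1,0,0)$ and with $c$ large.
Outside the targets, $S=w(x,y)+2c$.\\[1ex]
(4) Section 3 uses the particular forms $x$, $y$, $x-y$ and $x+y$. We have not
determined whether every quadruple of pairwise nonparallel directions admits a
counterexample. The exponent $\alpha$ obtained in Theorem \ref{approx} is
small, and we do not know the supremum of the admissible exponents.}
\end{Remark}

\begin{thebibliography}{99}
\small
\bibitem{bw} J.\,M. Borwein and X. Wang, Lipschitz functions with maximal
Clarke subdifferentials are generic, \emph{Proc. Amer. Math. Soc.} 128 (2000),
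3221--3229.
\bibitem{ckz} M. Cs\"ornyei, J. Kali\v{s} and L. Zaj\'{\i}\v{c}ek, Whitney arcs
and 1-critical arcs, \emph{Fund. Math.} 199 (2008), 119--130.
\bibitem{grinberg} E.\,L. Grinberg, On the smoothness hypothesis in Sard's
theorem, \emph{Amer. Math. Monthly} 92 (1985), 733--734.
\bibitem{haight} J.\,A. Haight, Difference covers which have small $k$-sums for
any $k$, \emph{Mathematika} 20 (1973), 109--118.
\bibitem{hc} D.\,H. Hieu and N.\,D. Cuong, Optimality conditions and solution
set characterisations of convex minimal time optimisation problems,
arXiv:2610.38553.
\bibitem{korner} T.\,W. K\"orner, A dense arcwise connected set of critical
points---molehills out of mountains, \emph{J. London Math. Soc.} 38 (1988),
442--452.
\bibitem{morse} A.\,P. Morse, The behavior of a function on its critical set,
\emph{Ann. of Math.} 40 (1939), 62--70.
\bibitem{nz} N.\,M. Nam and C. Z\u{a}linescu, Variational analysis of
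directional minimal time functions and applications to location problems,
\emph{Set-Valued Var. Anal.} 21 (2013), 405--430. Theorem numbers refer to
arXiv:1301.0937.
\bibitem{nash} J. Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60
(1954), 383--396.
\bibitem{norton} A. Norton, Functions not constant on fractal quasi-arcs of
critical points, \emph{Proc. Amer. Math. Soc.} 106 (1989), 397--405.
\bibitem{pinkus} A. Pinkus, \emph{Ridge Functions}, Cambridge University Press,
2015.
\bibitem{rz} J. Rataj and L. Zaj\'{\i}\v{c}ek, Smallness of the set of critical
values of distance functions in two-dimensional Euclidean and Riemannian
spaces, arXiv:1903.09492.
\bibitem{sub} \emph{Subgradient algorithm, stochastic subgradient algorithm,
incremental subgradient algorithm, and set location problems},
arXiv:1303.3735.
\bibitem{whitney} H. Whitney, A function not constant on a connected set of
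critical points, \emph{Duke Math. J.} 1 (1935), 514--517.
\end{thebibliography}

\end{document}
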